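# Locating Bicliques in Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the size of the field affects the computational cost of finding a planted biclique. The input is an $N\times N$ matrix over $GF[q]$, the sum of a rank-1 matrix on about $N^\beta$ rows and columns and of Erdős-Rényi noise. The field has about $N^\gamma$ elements, and the noise randomizes all but an $N^{-\alpha}$ fraction of the entries. We determine two thresholds. With unlimited time, the rows and columns of the biclique can be found above $\beta=\max(\alpha,2\alpha-\gamma)$ and not below. Above a larger exponent $\beta^*(\alpha,\gamma)$ we find them in polynomial time, while below it all estimators of degree up to a small power of $N$ fail.

The exponent $\beta^*$ can be far below $1/2$. In general it is neither the degree-counting exponent nor the log-density exponent, which govern the usual planted dense subgraph problem. As a function of $\gamma$ it has infinitely many plateaus, and it lies strictly below both exponents for all large irrational $\gamma$.

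## 1 Introduction

In this paper we study whether a larger field makes a planted biclique easier to find. We use the model of Ramon, Miettinen and Vreeken [13], in which one observes $B=uv+A$ over $GF[q]$. Here $uv$ is a sparse rank-1 matrix, and $A$ is noise that can both create and destroy entries. They ask how small the biclique and how heavy the noise may be, and they remark that their analysis does not capture the role of $q$. We answer this for fields of polynomial size, taking running time into account. The task is to *locate* the biclique, that is, to output the supports of $u$ and $v$.

Addition in a field leaves two traces of the biclique. First, zeros are slightly rarer inside it. Second, its surviving entries satisfy multiplicative identities: a $2\times2$ minor vanishes, and a similar identity holds around every cycle. The first trace suggests counting the zeros of each row. The second suggests looking for a large subgraph through the row on which all the identities hold. One might expect the better of these two methods to be optimal.

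It is not. A small subgraph may be too rare to pass through a typical planted row and still expose a few planted columns. Every row can then be tested by counting its zeros in those columns. We show that the best such combination attains the exact threshold for low-degree estimators.

For example, let $q\approx N^{7/2}$ and let an $N^{-1/2}$ fraction of the entries survive. Counting zeros needs side length $N^{3/4}$, and large subgraphs need $N^{9/14}$. The threshold is $N^{5/8}$, while exhaustive search reaches $N^{1/2}$.

Our computational lower bound is a theorem about low-degree estimators. Such bounds are the standard evidence of hardness for planted problems, but they do not rule out all polynomial-time algorithms.

## 2 Related Work

Ramon et al. [13] analyse the best rank-1 approximation of $B$ and test a heuristic over $GF[2]$. They give no polynomial-time guarantee under Erdős-Rényi noise. Ames and Vavasis [1] recover binary planted bicliques by convex programming, and Chen and Xu [4] map the statistical and computational regimes of planted clustering and submatrix localization. These problems have no identities around cycles.

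Bhaskara et al. [2] introduced the log-density threshold for dense subgraphs and reached it by counting subgraphs. Dhawan, Mao and Wein [5] proved matching low-degree bounds for detection. Fu and Sohn [6] did so for estimation, in the closest lower bound we know. Both papers condition on the absence of rare dense subgraphs. Carpentier et al. [3] obtain related bounds from almost orthonormal bases. In our problem the decisive subgraphs do occur in the matrix, polynomially many times, so they cannot be conditioned away.

Low-degree estimation bounds are due to Schramm and Wein [15]. From Sohn and Wein [17] we take the method of dual certificates, including the use of certificates that depend on which vertices are planted. We steer the construction with a dimension function of the kind used by Shelah and Spencer [16] and by Hrushovski [8].

If the supports are known, finding the values of $u$ and $v$ is group synchronization. Consistency around cycles is a standard tool there [10, 11], and there is low-degree evidence that $N^{o(1)}$ frequencies do not improve on the spectral threshold [9, 12]. In those papers every vertex takes part, so there is nothing to locate.

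## 3 Locating a Single Biclique

We first state the result. We then treat unlimited time and the low-degree bound. The polynomial-time algorithm follows in Section 4.

### 3.1 The Model and Its Threshold

We view rows and columns as vertices, and entries as edges.

**Definition 1.** *Fix $\alpha,\gamma>0$ and $0<\beta<1$. Let $\theta=N^{-\alpha}$ and $\rho=N^{\beta-1}$, and let $q\in[N^\gamma,2N^\gamma]$ be a prime power. Independently, each vertex $y$ gets a label $t_y$, which is uniform on $GF[q]\setminus\{0\}$ with probability $\rho$ and zero otherwise. The row labels form $u$ and the column labels form $v$. Independently, each $A_{ij}$ is set to zero with probability $\theta$ (the entry survives) and is uniform on $GF[q]$ otherwise. We observe $B=uv+A$.*

This is the Erdős-Rényi noise of [13] with $p=1-\pi$, where $\pi=\theta+(1-\theta)/q$. The parameters are known, and $N$ is large. Let $x_y=\mathbf 1[t_y\ne0]$. A vertex is *planted* if $x_y=1$, and an entry is planted if both its ends are. Put

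$$\zeta=\max(\alpha,\,2\alpha-\gamma),\qquad\text{so that}\qquad \theta^2/\pi=\Theta(N^{-\zeta}).$$

For a graph $H$ with $n_H$ vertices and $e_H$ edges, let $c_H$ be $e_H-n_H$ plus the number of components. For a trial exponent $b$ define

$$w(H)=b\,n_H-\alpha e_H,\qquad s(H)=2w(H)-n_H+\gamma c_H .$$

Both are additive over components. When $b=\beta$, we expect about $N^{w(H)}$ copies of $H$ on surviving planted entries, and about $N^{n_H-\gamma c_H}$ copies that fit a rank-1 matrix by accident. Thus $N^{s(H)}$ is a signal-to-noise ratio.

**Definition 2.** *A connected bipartite graph $H$ is a $b$-witness if $s(H)>\zeta$ and $w(K)>\zeta$ for every subgraph $K$ with at least one vertex. Let $\beta^*=\beta^*(\alpha,\gamma)$ be the infimum of the $b$ for which a $b$-witness exists.*

A witness remains one when $b$ grows. A function of $B$ has *degree* at most $D$ if it is a sum of arbitrary functions of at most $D$ entries each. This is the coordinate degree of [7].

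**Theorem 1.** *Let $o$ be any fixed vertex.*

*(a) If $\beta<\zeta$, the laws of $B$ given $x_o=0$ and given $x_o=1$ are at total variation distance $o(1)$, so no method locates the biclique with high probability. If $\beta>\zeta$, exhaustive search locates it with probability $1-o(1)$.*

*(b) If $\beta>\beta^*$, a polynomial-time algorithm locates the biclique with probability $1-o(1)$. Moreover, some $f$ of constant degree has $\mathbb E(f-x_o)^2=o(\rho)$.*

*(c) If $\zeta<\beta<\beta^*$, there is $\delta>0$ such that every real $f$ of degree at most $N^\delta$ has*
$$\mathbb E(f-x_o)^2\ge\rho\,(1-N^{\zeta-\beta}).$$

The estimator $f=0$ has error $\rho$, so (c) says that low degree achieves asymptotically nothing. If $\zeta\ge1$, only the first case of (a) occurs. From now on we assume $\zeta<1$ whenever $\beta^*$ is discussed.

We use one result from graph theory, due to Ruciński and Vince [14]. Whenever $1\le n-1\le e\le\binom n2$, there is a *strongly balanced* graph with $n$ vertices and $e$ edges, meaning that $e_K\le e(n_K-1)/(n-1)$ for every nonempty subgraph $K$. Such a graph is connected.

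**Lemma 1.** *We have $\beta^*\le(1+\zeta)/2$, with equality if $\gamma\le2\alpha$. If $\gamma>2\alpha$, then*

$$\min\Big\{\frac{1+\alpha}2,\ \alpha\Big(1+\frac{1-\alpha/4}{\gamma}\Big)\Big\}\le\beta^*\le\alpha\Big(1+\frac1\gamma\Big).$$

*In particular $\beta^*>\zeta$.*

*Proof.* A single vertex is a witness when $b>(1+\zeta)/2$. For connected $H$,

$$s(H)=2b-1+(n_H-1)(2b-1-2\alpha)+c_H(\gamma-2\alpha).$$

Since $\zeta\le2\alpha$, a witness for $b\le(1+\zeta)/2$ requires $\gamma>2\alpha$ and must contain a cycle.

Let $\gamma>2\alpha$, so that $\zeta=\alpha$. Put $\Delta=1+\gamma-\gamma b/\alpha$. Eliminating $e_H$ gives, for connected $H$,

$$s(H)=\gamma-\Delta n_H-(\gamma/\alpha-2)\,w(H).\tag{1}$$

Hence every witness satisfies

$$\Delta n_H<\alpha.\tag{2}$$

A bipartite graph with a cycle has $n_H\ge4$, which gives the lower bound.

For the upper bound let $b>\alpha(1+1/\gamma)$, so that $\Delta<0$. Take a strongly balanced $G$ with a large number $n$ of vertices and $e=\lceil bn/\alpha\rceil-2$ edges. Then $\alpha<w(G)\le2\alpha$. Every nonempty subgraph $K$ has $w(K)\ge bn_K-\alpha e(n_K-1)/(n-1)$. This exceeds $\alpha$, because it is affine in $n_K$ and exceeds $\alpha$ at $n_K=1$ and at $n_K=n$.

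In the bipartite double cover of $G$, a subgraph with sides $S_0,S_1$ has at most $e_{G[S_0\cap S_1]}+e_{G[S_0\cup S_1]}$ edges. So all its nonempty subgraphs also have $w>\alpha$. A component $H$ of the cover has $n_H\ge n$ and $w(H)\le4\alpha$. By (1), it is a witness for large $n$. □

We call $(1+\zeta)/2$ the *counting exponent* and $\alpha(1+1/\gamma)$ the *log-density exponent*. To see where the latter comes from, consider a large graph with $d$ edges per vertex. It has planted copies when $\theta^dN^\beta\gg1$, and no accidental ones when $Nq^{1-d}\ll1$. These conditions are compatible above the log-density exponent.

### 3.2 Unlimited Time

Both of our upper bounds reduce to finding weights that favour planted columns. For a constant $L$, a *block* is a submatrix with $N'=\lfloor(N-1)/L\rfloor$ rows and $N'$ columns, chosen without looking at $B$.

**Lemma 2.** *Suppose there is $\epsilon>0$ such that, for every constant $L$, we can compute from a block real weights $f_j$ on its columns that satisfy*

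$$X:=\sum_jx_jf_j\ge M,\qquad Y:=\sum_jf_j^2\le M^2N^{-\zeta-\epsilon}$$

*with probability $1-O(N^{-\epsilon})$, for a known $M>0$. Then $O(N)$ such computations locate the biclique with probability $1-o(1)$.*

*Proof.* For a row $i$ outside the block let

$$S_i=\sum_jf_j\,(\pi-\mathbf 1[B_{ij}=0]).\tag{3}$$

An entry is zero with probability $\pi-\theta$ if it is planted, and $\pi$ otherwise. Given all labels and the block, $S_i$ therefore has mean $\theta x_iX$ and variance at most $\pi Y$. By Chebyshev's inequality, the test $S_i>\theta M/2$ errs with probability $O(N^{-\epsilon})$, whatever $t_i$ is.

Use $L$ blocks that avoid row $i$ and share no row or column. Given $t_i$, the $L$ tests are independent. Their majority errs with probability $O(N^{-\epsilon L/2})$, which is $O(N^{-2})$ for $L\ge4/\epsilon$. Do this for every row and, after transposing, for every column. □

**Lemma 3.** *Theorem 1(a) holds.*

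*Proof.* Let $\beta<\zeta$. Write $t_o=ax_o$ with $a$ uniform and nonzero, and reveal $a$ and all other labels. With probability $1-o(1)$, the two hypotheses then differ in the laws of at most $2N^\beta$ independent entries. For each of these, the squared Hellinger distance is $O((\sqrt\pi-\sqrt{\pi-\theta})^2)=O(\theta^2/\pi)$. The total is $O(N^{\beta-\zeta})=o(1)$.

Let $\beta>\zeta$ and $k=\rho N'$. On a block, maximize

$$\sum_{i,j}\big(\mathbf 1[B_{ij}=u'_iv'_j]-\mathbf 1[B_{ij}=0]\big)$$

over all $u',v'$ with at most $2k$ nonzero elements each. Terms with $u'_iv'_j=0$ vanish. Given the labels, each other term has mean $\theta(\mathbf 1[u'_iv'_j=u_iv_j]-\mathbf 1[u_iv_j=0])$ and variance at most $2\pi$. By Bernstein's inequality, a score deviates from its mean by $\theta k^2/8$ with probability $\exp(-\Omega(k^2N^{-\zeta}))$.

There are $\exp(O(k\log N))$ candidates. So with probability $1-\exp(-N^{\Omega(1)})$ no score deviates that much, and both true supports in the block have sizes in $[0.9k,2k]$. The maximizer then has mean score at least $(0.81-0.25)\theta k^2$. Let $f_j=\mathbf 1[v'_j\ne0]$ for the maximizer. Its mean score is at most $2k\theta X$, so $X\ge k/4$, while $Y\le2k$. Lemma 2 applies with $M=k/4$. □

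This score is the objective of [13] with a cap on the supports. The cap matters. Copying one row of $B$ scores about $pN$, which beats the planted biclique whenever $2\beta-\alpha<1$.

### 3.3 Low-Degree Estimators

We now prove Theorem 1(c). Fix $b$ with $\beta<b<\beta^*$. We will construct a random variable $\Psi$, depending on $B$ and the labels $t$, such that

$$\mathbb E[\Psi f]=\mathbb E[x_of]\ \text{ for all $f$ of degree at most $D$},\qquad \mathbb E|\Psi|^2\le N^{\zeta-1}.\tag{4}$$

Cauchy-Schwarz then gives $\mathbb E(f-x_o)^2\ge\|f\|^2-2\|\Psi\|\|f\|+\rho\ge\rho-N^{\zeta-1}$, as required.

**Patterns.** The complex functions on $GF[q]$ have a basis consisting of $1$, the function

$$z(a)=\frac{\pi-\mathbf 1[a=0]}{\sqrt{\pi(1-\pi)}},$$

and the nontrivial multiplicative characters $\chi$, with $\chi(0)=0$. This basis is orthogonal under the law of $A_{ij}$, with $\|z\|^2=1$ and $\|\chi\|^2=p\ge1/2$. Given $t$, the entries of $B$ are independent, and unplanted ones have the law of $A_{ij}$. Planted ones satisfy

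$$\mathbb E[\chi(B_{ij})\mid t]=\theta\chi(t_i)\chi(t_j),\qquad \mathbb E[z(B_{ij})\mid t]=\eta:=\frac{\theta}{\sqrt{\pi(1-\pi)}}.\tag{5}$$

Note that $\eta^2=O(N^{-\zeta})$.

A *pattern* $P$ is a set of entries, each marked with $z$ or with a nontrivial character. Let $\Phi_P$ be the product of the marks evaluated at their entries. The $\Phi_P$ with $|P|\le D$ span the functions of degree at most $D$.

Let $G=G(P)$ be the graph of character edges of $P$. For vertex sets $S$ and $X$ put

$$w_G(S)=w(G[S]),\qquad d_G(X)=\min_{S\supseteq X}w_G(S).$$

The function $d_G$ is nondecreasing, and $d_G(\emptyset)\le0$.

**Exploration.** We explore $P$ from $o$ in rounds, sorting visited vertices into an interior $I$ and a boundary $U$. Both are initially empty, and ties are broken by a fixed order of the vertices. A round runs as follows.

1. The start vertex is $o$ in the first round. Later it is the first unvisited vertex joined to $I$ by a $z$-edge. If there is none, the exploration ends.
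2. Set $\tau=d_G(U)+\zeta$ for the whole round.
3. Visit the start vertex. Then, as long as an unvisited vertex is joined to $I$ by a character edge, visit the first such vertex. To visit $y$, put it in $U$ if $d_G(U\cup\{y\})\le\tau$, and in $I$ otherwise.

The *outcome* is $\omega=(I,U,F)$, where $F$ is the set of marked edges of $P$ that meet $I$. The set $I\cup U$ consists exactly of $o$ and the ends of $F$. Let $F$ have $e_F$ character edges and $z_F$ edges marked $z$.

The vertices put in $I$ during one round form its *piece*. A round ends only when all $G$-neighbours of $I$ have been visited, so the nonempty pieces are the components of $G[I]$. A round is *closed* if its piece is nonempty and has no character edge to $U$. A closed round does not change $U$.

The outcome determines the order of the visits, the number $r$ of rounds, and the number $r_0$ of closed rounds. Distinct rounds after the first start from distinct $z$-edges, so $z_F\ge r-1$.

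**Lemma 4.** *Every exploration satisfies $e_F\le|I|/\alpha$ and*

$$(2b-1-\gamma)|I|+(\gamma-2\alpha)e_F+\gamma r_0\le\zeta r_0,\tag{6}$$

$$d_{G-I}(U)\le\zeta(r-r_0).\tag{7}$$

*Proof.* Consider the end of a round with nonempty piece $R$, and let $S\supseteq U$ attain $d_G(U)\le\tau$. Each $y\in R$ has $d_G(U\cup\{y\})>\tau$. Hence $S$ avoids $R$, and $w_G(S\cup X)>\tau$ for every nonempty $X\subseteq R$.

Let $e(X)$ count the edges of $G$ inside $X$ or between $X$ and $U$. All $G$-neighbours of $R$ lie in $R\cup U$, so later rounds do not change $e(X)$, and

$$b|X|-\alpha e(X)=w_G(S\cup X)-w_G(S)>\tau-d_G(U)\ge0.\tag{8}$$

Taking $X=R$ and summing over the pieces gives $e_F\le b|I|/\alpha\le|I|/\alpha$.

Put $\sigma=(2b-1-\gamma)|R|+(\gamma-2\alpha)e(R)$. In a closed round $\tau-d_G(U)=\zeta$, so by (8) every nonempty subgraph of $G[R]$ has $w>\zeta$. There is no $b$-witness, and therefore $\sigma+\gamma=s(G[R])\le\zeta$.

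In any other round $|R|\le e(R)\le b|R|/\alpha$, and we claim that $\sigma\le0$. At the lower end of this range, $\sigma=(2b-1-2\alpha)|R|\le0$ by Lemma 1. This suffices if $\gamma\le2\alpha$. If $\gamma>2\alpha$, then $\sigma$ is largest at the upper end, where it equals $-\Delta|R|\le0$, again by Lemma 1. Summing over the pieces proves (6).

Only rounds that are not closed raise $d_G(U)$, each by at most $\zeta$. So at the end $d_G(U)\le\zeta(r-r_0)$. By (8), applied in each piece, removing $I$ from a set that contains $U$ cannot increase $w_G$. This proves (7). □

**Testing the boundary.** Fix an outcome $\omega=(I,U,F)$. For a set $J$ of entries avoiding $I$, mark $J$ with any nontrivial characters and explore $F\cup J$. Let $h_\omega(J)$ be $1$ if the outcome is $\omega$, and $0$ otherwise. A pattern $P$ has outcome $\omega$ exactly when its marked edges at $I$ are $F$ and $h_\omega(G(P)-I)=1$. Define

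$$\mu_\omega(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}h_\omega(J').$$

Then $h_\omega(J)=\sum_{J'\subseteq J}\mu_\omega(J')$ and $|\mu_\omega(J)|\le2^{|J|}$.

**Lemma 5.** *If $\mu_\omega(J)\ne0$, then $b\,|U\cup V(J)|-\alpha|J|\le\zeta(r-r_0)$.*

*Proof.* Let $S\supseteq U$ attain $d_J(U)$. It avoids $I$. Put $T=S\cup I$, and let $G$ consist of $J$ and the character edges of $F$. As $F$ lies inside $I\cup U$, the set $T$ minimizes $w_G$ among the supersets of $I\cup U$.

For $J'\subseteq J$, let $G'$ be the corresponding subgraph of $G$. Every vertex set $S'$ satisfies

$$w_{G'}(S')-w_{G'}(S'\cap T)\ge w_G(S'\cup T)-w_G(T)\ge0,$$

because the two differences count the same vertices and the second counts at least as many edges. So for $X\subseteq I\cup U$, the value $d_{G'}(X)$ is attained inside $T$. A run with outcome $\omega$ consults only these values and the edges at $I$. Hence $h_\omega(J')$ depends only on the edges of $J'$ inside $S$.

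If some edge of $J$ were not inside $S$, the terms of $\mu_\omega(J)$ would cancel in pairs. Therefore $V(J)\subseteq S$. Choose $J'\subseteq J$ with $h_\omega(J')=1$. Then

$$b\,|U\cup V(J)|-\alpha|J|\le w_J(S)=d_J(U)\le d_{J'}(U)\le\zeta(r-r_0),$$

where the last step is (7) for the pattern $F\cup J'$. □

**The certificate.** For an unplanted entry $e$ let $\varphi_e=0$. For a planted entry $e=ij$ let

$$\varphi_e=\frac{\theta}{\pi-\lambda\theta}\Big(\mathbf 1[B_e=t_it_j]-\lambda\mathbf 1[B_e\ne0]\Big),\qquad\lambda=\frac{\pi}{1-\pi+\theta}.$$

Given $t$, this vanishes at $B_e=0$ and has mean zero, so it is orthogonal to $1$ and $z(B_e)$. Direct calculation gives $\mathbb E[\varphi_e\chi(B_e)\mid t]=\mathbb E[\chi(B_e)\mid t]$ and $\mathbb E[\varphi_e^2\mid t]\le2\theta^2/\pi\le2\theta$. With $\varphi_J=\prod_{e\in J}\varphi_e$, it follows that

$$\mathbb E[\varphi_J\Phi_P\mid t]=\mathbf 1[J\subseteq G(P)]\;\mathbb E[\Phi_P\mid t].\tag{9}$$

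Let $a_\omega=\mathbb E[x_o\Phi_F\mid t_U]$, and define

$$\Psi_\omega=a_\omega\cdot\prod_{y\in I}\frac{1-x_y}{1-\rho}\cdot\frac{\overline{\Phi_F}}{p^{e_F}}\cdot\sum_{|J|\le D}\mu_\omega(J)\varphi_J ,$$

where $J$ avoids $I$. Let $\Psi$ be the sum of the $\Psi_\omega$ over all outcomes of patterns with at most $D$ entries.

**Lemma 6.** *There is $\delta>0$ such that $\Psi$ satisfies (4) for $1\le D\le N^\delta$.*

*Proof.* Let $|P|\le D$, and condition on labels for which $I$ is unplanted. By orthogonality, the entries meeting $I$ contribute to $\mathbb E[\Psi_\omega\Phi_P\mid t]$ a factor $1$ if the marked edges of $P$ at $I$ are $F$, and $0$ otherwise. In the first case, (9) shows that the other entries contribute $h_\omega(G(P)-I)\,\mathbb E[\Phi_{P\setminus F}\mid t]$, which does not involve $t_I$.

So $\mathbb E[\Psi_\omega\Phi_P]$ vanishes unless $P$ has outcome $\omega$. In that case it equals

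$$\mathbb E\big[a_\omega\,\mathbb E[\Phi_{P\setminus F}\mid t]\big]=\mathbb E[x_o\Phi_P].$$

This proves the first half of (4).

Next, distinct $\Psi_\omega$ are orthogonal. Indeed, $\Psi_\omega$ vanishes unless $I$ is unplanted and $U$ is planted. Where both $\Psi_\omega$ and $\Psi_{\omega'}$ can be nonzero, the entries of $F\cup F'$ are therefore unplanted, while the $\varphi_e$ depend only on planted entries. Thus the inner product vanishes if $F\ne F'$. If $F=F'$ and $\omega\neq\omega'$, some vertex is interior in one outcome and on the boundary in the other, so the product is identically zero.

By (5), $|a_\omega|\le\rho^{|I|}\theta^{e_F}\eta^{z_F}\prod_{y\in U}x_y$. The $\varphi_J$ are orthogonal given $t$. Hence

$$\mathbb E|\Psi_\omega|^2\le2^{|I|+e_F}\rho^{2|I|}\theta^{2e_F}\eta^{2z_F}\sum_{|J|\le D,\ \mu_\omega(J)\ne0}\rho^{|U\cup V(J)|}(8\theta)^{|J|}.\tag{10}$$

Moreover, $a_\omega=0$ unless the characters at each vertex of $I$ have trivial product. In each nonempty piece fix a spanning tree, together with one edge to $U$ if the round is not closed. The characters on these edges are determined by the others. This leaves at most $q^{e_F-|I|+r_0}$ choices of characters.

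Group the pairs $(\omega,J)$ by *shape*, forgetting the names of the characters and of the vertices other than $o$. Write $n_0=|U\cup V(J)|$, $n=|I|+n_0$ and $m=e_F+z_F+|J|$. A shape has at most $N^{n-1}$ placements. By (10) it contributes at most $C^{n+m}N^{\kappa-1}$ to $\mathbb E|\Psi|^2$, where $C$ is a constant and

$$\kappa=(2\beta-1-\gamma)|I|+(\gamma-2\alpha)e_F+\gamma r_0-\zeta z_F+\beta n_0-\alpha|J|.$$

Fix $\xi\in(\beta/b,1)$. Applying (6), and Lemma 5 multiplied by $\xi$, we get

$$\kappa\le\zeta-\zeta(z_F-r+1)-2(b-\beta)|I|-(\xi b-\beta)n_0-(1-\xi)\alpha|J|.$$

Since $z_F\ge r-1$, $r\le n$ and $e_F\le|I|/\alpha$, this is at most $\zeta-3\delta(n+m)$ for a constant $\delta>0$.

Finally, $n\le4D+1$, so there are at most $(C'D^2)^{n+m}$ shapes with given $n$ and $m$. For $D\le N^\delta$ and large $N$,

$$\mathbb E|\Psi|^2\le N^{\zeta-1}\sum_{n\ge1,\,m\ge0}(CC'N^{-\delta})^{n+m}\le N^{\zeta-1}.$$

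This completes the proof of Theorem 1(c). □

In words, each round gains at most a factor $N^\zeta$. Every round after the first is entered through a $z$-edge, which loses the same factor.

## 4 Algorithm

In this section we prove Theorem 1(b). Let $\beta>\beta^*$, and compute $w$ and $s$ with $b=\beta$. Inside a witness choose a minimal connected subgraph $H$ with $s(H)>\zeta$. It is again a witness. It has no bridge, since a bridge between $H_1$ and $H_2$ would give

$$s(H)=s(H_1)+s(H_2)-2\alpha\le2\zeta-2\alpha\le\zeta.$$

A *flow* on $H$ assigns a multiplicative character $\chi_e$ to each edge so that the product at every vertex is trivial. As $H$ is bipartite, these are the usual group-valued flows, with all edges directed from one side to the other. There are $(q-1)^{c_H}$ of them. Each edge lies on a cycle, so it is trivial in a $1/(q-1)$ fraction of the flows. The number $Q$ of nowhere trivial flows is therefore $\Theta(N^{\gamma c_H})$.

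Fix a root of $H$. An *embedding* $\psi$ maps $H$ injectively into a block, sending the side of the root to columns and the other side to rows. Define

$$\Pi_\psi=\sum_{\text{nowhere trivial flows}}\ \prod_{e\in E(H)}\chi_e(B_{\psi(e)}),\qquad f_j=\sum_{\psi(\text{root})=j}\Pi_\psi .$$

The algorithm computes these weights and runs the tests of Lemma 2 with $M=\mathbb EX/2$.

It needs no complex arithmetic. If one of the entries is zero, then $\Pi_\psi=0$. Otherwise inclusion-exclusion and the orthogonality of characters give

$$\Pi_\psi=\sum_{E'\subseteq E(H)}(-1)^{e_H-|E'|}(q-1)^{c_{E'}}\,\mathbf 1[B\text{ agrees with a rank-1 matrix on }\psi(E')].$$

The running time is thus $N^{n_H+O(1)}$.

By (5), $\mathbb EX$ is the number of embeddings times $\rho^{n_H}\theta^{e_H}Q$. So $M=\Theta(N^{w(H)+\gamma c_H})$.

**Lemma 7.** *There is $\epsilon>0$, independent of $L$, such that $\operatorname{Var}X$ and $\mathbb EY$ are both $O(M^2N^{-\zeta-2\epsilon})$.*

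*Proof.* If $H$ is a single vertex, then $f_j=1$ and the claim follows from $2\beta-1>\zeta$. Assume that $H$ has edges. Vertex-disjoint embeddings give independent terms of $X$, and all terms have nonnegative mean. So both quantities are at most

$$\sum_{\psi,\psi'\text{ sharing a vertex}}\mathbb E\,\big|\mathbb E[\Pi_\psi\overline{\Pi_{\psi'}}\mid t]\big|.$$

Let $K\subseteq H$ be the preimage under $\psi$ of the common vertices and edges. There are $O(N^{2n_H-n_K})$ pairs with a given $K$.

Condition also on which entries survive, and let $R$ be the set of edges of the two copies that do not. These entries are uniform. A pair of flows contributes zero unless three conditions hold: $R$ consists of common edges, the two flows agree on $R$, and all other edges are planted. In that case it contributes at most $1$ in absolute value.

Let $H'$ be the subgraph of $H$ formed by the edges outside $R$ and their ends. For a nonzero contribution, $e_H+e_{H'}-e_K$ given entries must survive, and at least $n_H+n_{H'}-n_K$ given vertices must be planted. At most $q^{c_H+c_{H'}}$ pairs of flows agree on $R$. So the contribution of $(K,R)$ is $O(N^\kappa)$, where

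$$\kappa=n_H-n_{H'}+w(H)+w(H')-w(K)+\gamma(c_H+c_{H'}).$$

Since $K\cup H'=H$, we have $w(K)+w(H')=w(H)+w(K\cap H')$. Therefore

$$\kappa-2\big(w(H)+\gamma c_H\big)=-s(H)+s(H')-w(K\cap H').\tag{11}$$

If $R$ is empty, (11) equals $-w(K)<-\zeta$. Otherwise, consider a component $C$ of $H'$. Minimality of $H$ gives $s(C)\le\zeta$. As $H$ is connected, $C$ contains an end of an edge of $R$, so $K\cap C$ is nonempty and $w(K\cap C)>\zeta$. Summing over the components, (11) is at most $-s(H)<-\zeta$. There are finitely many pairs $(K,R)$, and the lemma follows. □

Chebyshev's and Markov's inequalities now give the hypothesis of Lemma 2. So the algorithm locates the biclique with probability $1-o(1)$.

For the constant-degree estimator, consider $S_o/(\theta\,\mathbb EX)$ with $S_o$ as in (3). It has degree at most $e_H+1$. Given $t_o$, its mean is $x_o$ and its variance is at most

$$\frac{\pi\,\mathbb EY+\theta^2\operatorname{Var}X}{(\theta\,\mathbb EX)^2}=O(N^{-2\epsilon}).$$

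The product of these statistics over $L$ disjoint blocks has mean squared error $O(\rho N^{-2\epsilon}+N^{-2\epsilon L})$. This is $o(\rho)$ for large $L$, which completes the proof of Theorem 1.

The algorithm also handles lighter noise, because adding independent noise multiplies the survival rates. By Lemma 1, $\beta^*\to0$ as $\alpha\to0$. So for any fixed $p<1$, any field of polynomial size lets us locate bicliques of any polynomial size. Bicliques smaller than $\sqrt N$ can be located as soon as $\alpha<\gamma/(2+2\gamma)$.

## 5 Evaluating the Threshold

Lemma 1 confines $\beta^*$ to a narrow band. We now show that it does not follow the upper edge of that band.

**Lemma 8.** *Let $\ell\ge4$ be even, with $\alpha(1+1/\ell)\le(1+\alpha)/2$. Then*

$$\beta^*=\alpha\Big(1+\frac1\ell\Big)\qquad\text{for all}\quad \ell-\alpha\le\gamma\le\ell-\frac{\alpha\ell}{\ell+1}.$$

*Proof.* Here $\gamma>2\alpha$ and $\zeta=\alpha$. Let $b>\alpha(1+1/\ell)$. The $\ell$-cycle has $w=\ell(b-\alpha)>\alpha$ and $s=2w-\ell+\gamma>\alpha$. Its other nonempty subgraphs are forests, which have $w\ge b>\alpha$. So it is a witness.

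Let $b<\alpha(1+1/\ell)$. By the proof of Lemma 1, a witness $H$ has $c_H\ge1$. The condition $w(H)>\alpha$ reads $(b-\alpha)n_H>\alpha c_H$, so $n_H\ge\ell+1$. But $\Delta>1-\gamma/\ell\ge\alpha/(\ell+1)$, which contradicts (2). □

For every $\alpha<1$, all large even $\ell$ qualify. So there are infinitely many intervals on which enlarging the field by a polynomial factor leaves the exponent unchanged. The example of the introduction is $\alpha=1/2$, $\ell=4$, $\gamma=7/2$.

**Lemma 9.** *If $\gamma>\max(1,2\alpha)$ is irrational, then $\beta^*<\alpha(1+1/\gamma)$.*

*Proof.* The multiples of $\gamma-1$ are equidistributed modulo $2$. So there are arbitrarily large integers $n$ and $c$ with

$$0<\nu:=(2n+c-1)-\gamma c<\alpha.$$

Here $n$ grows linearly with $c$. Hence there is a strongly balanced graph $G$ with $n$ vertices and $n+c-1$ edges. Subdivide each edge once. The result $H$ is connected and bipartite, with $n_H=2n+c-1$ and $c_H=c$.

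A connected subgraph $K$ with $c_K\ge1$ contains the subdivision of a connected subgraph $G'$ of $G$ with $c_{G'}=c_K$. Strong balance gives $n_{G'}-1\ge c_K(n-1)/c$. As $c_K\le c$,

$$n_K\ge2(n_{G'}-1)+c_K+1\ge c_Kn_H/c>\gamma c_K.$$

Take $b=\alpha(1+1/\gamma)$. Every nonempty connected $K$ then has $w(K)=\alpha+(\alpha/\gamma)(n_K-\gamma c_K)>\alpha$, and disconnected subgraphs follow by additivity. By (1), $s(H)=2\alpha-(1-2\alpha/\gamma)\nu>\alpha$. These finitely many inequalities are strict, so $H$ remains a witness for a slightly smaller $b$. □

For $\gamma\ge2\alpha/(1-\alpha)$, the log-density exponent is at most the counting exponent. Thus $\beta^*$ lies strictly below both for every irrational $\gamma>\max\{1,\,2\alpha/(1-\alpha)\}$.

## 6 Conclusion

We determined how size, noise and field trade off when locating a biclique in $GF[q]$, both with unlimited time and for low-degree estimators. Statistically, a larger field stops helping once $q$ exceeds $1/\theta$. Computationally it keeps helping: $\beta^*$ tends to the statistical exponent as $\gamma\to\infty$, but stays above it for every field of polynomial size. The optimal method uses both operations of the field. Multiplication exposes a few planted vertices, and the zeros displaced by addition reveal the rest.

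We did not treat the boundary cases $\beta=\zeta$ and $\beta=\beta^*$, nor the recovery of the values of $u$ and $v$. It remains open to derive the hardness from a standard conjecture by reduction, and to find the threshold under the scale-free noise of [13].
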